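# Minimax Utility of Differentially Private Decentralized Learning with Arbitrary Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-convex decentralized learning with $(\epsilon,\delta)$-differential privacy (DP) at each of $n$ nodes, where each node holds $J$ samples and the model has dimension $d$. Let $\alpha=\sqrt{d\log(1/\delta)}/(\sqrt nJ\epsilon)\le1$. The recent algorithm DP-CSGP has mean squared gradient norm $\mathcal O(\alpha)$ when $J$ is large and compression is mild. Under the same assumptions on the losses, we obtain $\mathcal O(\min\{\alpha,J^{2/3}\alpha^{4/3}\})$ for every $J$, every contractive compressor and every strongly connected directed graph. If the global objective has a Lipschitz $p$-th derivative, the first term improves to $\alpha^{4p/(3p+1)}$. For $n\ge2$ and large $d$, we prove matching lower bounds against all private protocols, with no limit on computation, gradient queries or communication. The bounds agree up to a factor $\mathcal O(\log(1/\delta))$, and up to a constant unless $n$ is very large.

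## I. Introduction

In decentralized learning, $n$ nodes train a common model by exchanging messages with their neighbors. We consider the non-convex problem

$$\min_{x\in\mathbb R^d}f(x)\triangleq\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)\triangleq\frac1J\sum_{j=1}^Jf_i(x;j),\tag{1}$$

where $f_i(\cdot;j)$ is the loss of sample $j$ at node $i$. Links may be directed, messages are compressed, and everything a node sends must be differentially private. Utility is measured by the expected squared gradient norm, and its natural scale is

$$\alpha\triangleq\frac{\sqrt{d\log(1/\delta)}}{\sqrt n\,J\epsilon}.$$

Zhu et al. [1] introduced DP-CSGP for this problem. Assuming bounded sample gradients and smooth local averages $f_i$, they derive the utility bound $\mathcal O(\alpha)$. Their theorem needs $J\gtrsim n^{5/2}\sqrt{d\log(1/\delta)}/\epsilon$ and a compression error below a threshold set by the mixing rate. Its constant depends on the graph. The bound is called tight because it agrees with other upper bounds, but no lower bound is given.

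We improve this theorem and determine how far it can be improved. Our contributions are as follows, with the regularity constants suppressed and $\alpha\le1$.

- **A better bound under fewer conditions.** Our algorithm attains $\mathcal O(\min\{\alpha,J^{2/3}\alpha^{4/3}\})$ with no condition on $J$ or on the compression level. The graph and the compressor affect only the number of rounds. When $n>J^2d\log(1/\delta)/\epsilon^2$, the error decays as $n^{-2/3}$ instead of $n^{-1/2}$.
- **Better exponents for smoother objectives.** If $f$ alone has a Lipschitz $p$-th derivative, the same algorithm attains $\mathcal O(\alpha^{4p/(3p+1)})$. A Lipschitz Hessian already gives $\alpha^{8/7}$. No smoothness constant is assumed for any sample loss.
- **A matching lower bound for all protocols.** For $n\ge2$ and large $d$, no private protocol improves these rates by more than $\mathcal O(\log(1/\delta))$. In the sample-size regime of [1], the minimax utility is $\Theta(\alpha)$, including the dependence on $\delta$.

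## II. Related Works

### A. Communication-compressed decentralized learning

Push-sum [2] is the standard way to optimize over directed graphs [3], [4]. Taheri et al. [6] combined it with the compressed gossip of [5] for small compression errors. Toghani and Uribe [7] allowed any contractive compressor, without privacy. Our averaging routine is the iteration of [6] combined with the repeated compression of Huang et al. [8]. We claim no novelty for that routine.

### B. Differentially private decentralized learning

The closest results are [1] and its exact-communication counterpart [9], both with utility $\mathcal O(\alpha)$. Li and Chi [10] allow arbitrary compression when the mixing matrix has unit row and column sums. Their bound is $\sqrt n\,\alpha$ times factors depending on the graph and the compressor.

When *every sample loss* is smooth, recursive gradient estimators give the exponent $4/3$, both with a trusted curator [11]–[13] and without one [14]. We borrow from Arora et al. [11] the idea of scaling the noise with the step length. Our use of distant query points is inspired by non-private extrapolated momentum [16], [17].

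Lowy et al. [14] prove lower bounds for convex losses and leave tight non-convex bounds open. Computational restrictions may matter for this question, since an exponential-time curator improves on the known gradient methods in some regimes [15].

Our lower bound uses Fisher-information bounds for federated privacy in the spirit of [19], the group-privacy device of [20], and the cut-and-paste argument for set disjointness [21]. Its smooth gates resemble those of [22]. The main step is an instance that forces many $d$-dimensional private estimations although the output has only $d$ coordinates.

## III. Algorithm Development

**Network Model.** Communication follows a non-negative matrix $A=[a_{ij}]$, where $a_{ij}>0$ means that node $j$ can send to node $i$.

**Assumption 1 (Graph and Mixing Matrix).** The graph is strongly connected, $a_{ii}>0$ for all $i$, and $\mathbf 1^\top A=\mathbf 1^\top$.

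**Proposition 1** ([4]). *There are a stochastic vector $\phi$ and constants $C_A\ge1$, $\lambda\in(0,1)$ and $\beta>0$ such that $\|A^k-\phi\mathbf 1^\top\|_2\le C_A\lambda^k$ and $[A^k\mathbf 1]_i\ge\beta$ for all $k\ge0$ and all $i$.*

**Assumption 2 (Compression Operator).** Each call of $Q$ uses fresh randomness and satisfies $\mathbb E\|Q(x)-x\|^2\le\omega^2\|x\|^2$, where $0\le\omega<1$.

**Definition 1 ($(\epsilon,\delta)$-DP).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal S)\in E]\le e^\epsilon\Pr[\mathcal M(\mathcal S')\in E]+\delta$ for all events $E$ and all datasets $\mathcal S,\mathcal S'$ that differ in one sample.

Throughout, $0<\epsilon\le\log(1/\delta)$ and $\rho\triangleq\epsilon^2/(8\log(1/\delta))$.

Our method, Differentially Private Recursive Gradient Push with Compression (DP-CRGP), runs $K$ blocks of $M$ iterations. A block starts with a private gradient, which is then updated by private gradient differences. Without smooth sample losses, a short step does not make the ordinary difference insensitive. We therefore use one of two substitutes. Below, $G$ bounds the sample gradients and $L$ is the smoothness of each $f_i$.

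Fix an integer $p\ge1$ and a radius $r>0$. Let $b_l(s)$, $0\le l\le p$, be the $l$-th Lagrange basis polynomial on $\{0,\dots,p\}$ minus its value at $0$. Then

$$\sum_lb_l(s)P(l)=P(s)-P(0)\quad\text{whenever }\deg P\le p.\tag{2}$$

Put $B=2\sum_l\max_{[0,1]}|b_l'|\ge4$, so that $\sum_l|b_l(s)|\le Bs/2$ on $[0,1]$. For a step $v$, let $s=s(v)=\min\{1,\|v\|/r\}$. Set $\mathcal D_i(x,0)=0$, and for $v\ne0$ use the following rules.

- **Clipping rule**, if $r\le G/(JL)$. Take $\mathcal D_i(x,v)=\nabla f_i(x+v)-\nabla f_i(x)$, projected onto the ball of radius $Gs/J$ when $s<1$.
- **Interpolation rule**, otherwise. Take $\mathcal D_i(x,v)=\sum_{l=0}^pb_l(s)\nabla f_i(x+lv/s)$.

When $s=1$, both rules return the ordinary difference.

> **Algorithm 1: DP-CRGP at node $i$.** Set $x_i^0=0$ and $T=KM$. For $t=0,\dots,T-1$:
>
> 1. If $M$ divides $t$, set $h_i^t=\nabla f_i(x_i^t)$ and $\sigma_i^t=(2G/J)\sqrt{K/\rho}$.
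> 2. Otherwise set $v_i^t=x_i^t-x_i^{t-1}$, $h_i^t=\mathcal D_i(x_i^{t-1},v_i^t)$ and $\sigma_i^t=(BG\,s(v_i^t)/J)\sqrt{T/\rho}$.
> 3. Set $g_i^t=h_i^t+N_i^t$ with $N_i^t\sim\mathcal N(0,(\sigma_i^t)^2I_d)$.
> 4. Obtain $\hat g_i^t$ by running Algorithm 2 on $g_1^t,\dots,g_n^t$.
> 5. Set $z_i^t=\hat g_i^t$ if $M$ divides $t$, and $z_i^t=z_i^{t-1}+\hat g_i^t$ otherwise.
> 6. Set $x_i^{t+1}=x_i^t-\eta z_i^t$.

> **Algorithm 2: Compressed push-sum.** Set $u_i^0=g_i$, $\hat u_i=0$ and $y_i^0=1$. For $l=0,\dots,R-1$:
>
> 1. Repeat $S$ times: node $i$ sends $Q(u_i^l-\hat u_i)$, which it and its out-neighbors add to their copies of $\hat u_i$.
> 2. Send $y_i^l$. Set $u_i^{l+1}=u_i^l-\hat u_i+\sum_ja_{ij}\hat u_j$ and $y_i^{l+1}=\sum_ja_{ij}y_j^l$.
>
> Return $\hat g_i=u_i^R/y_i^R$.

We take $S=\lceil(1-\omega)^{-1}\log(48C_A/(1-\lambda))\rceil$. A bar denotes the average over nodes, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, with the Frobenius norm for matrices. Appendix A proves the following estimate.

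**Lemma 1 (Consensus Error).** *The output of Algorithm 2 satisfies*

$$\|\hat g_i-\bar g\|_{L^2}\le\frac{4C_A}{\beta}\Big(\frac{1+\lambda}2\Big)^R\Big(\sum_j\mathbb E\|g_j\|^2\Big)^{1/2}.$$

## IV. Theoretical Analysis

We first prove the privacy and utility guarantees, and then the lower bound. From now on, $\lesssim$ hides constants that depend only on $p$.

**Assumption 3 (Bounded Gradient).** Every possible sample loss is differentiable, with gradient norm at most $G$.

**Assumption 4 (Smoothness and Initial Gap).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 5 (Order of Smoothness).** For $q=1,\dots,p$, the derivative $\nabla^qf$ of the global objective is $L_q$-Lipschitz in operator norm, with $L_1\le L$.

For $p=1$ and $L_1=L$, Assumption 5 follows from Assumption 4. This case is the setting of [1]. Define

$$\mathcal R(\gamma)=\max\Big\{\frac G{JL},\ \max_{q\le p}\Big(\frac\gamma{L_q}\Big)^{1/q}\Big\},$$

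and let $\gamma_*$ solve $\gamma^3\mathcal R(\gamma)=\Delta G^2\alpha^2$. Explicitly,

$$\gamma_*^2=\min\Big\{(JLG\Delta\alpha^2)^{2/3},\ \min_{q\le p}\big(L_q^{1/q}\Delta G^2\alpha^2\big)^{\frac{2q}{3q+1}}\Big\}.\tag{3}$$

### A. Privacy and utility guarantees

**Proposition 2 (Privacy Guarantee).** *Under Assumption 3, the messages and iterates of each node are jointly $(\epsilon,\delta)$-DP with respect to its dataset, whatever the other nodes send.*

*Proof.* The messages and iterates are functions of the vectors $g_i^t$, incoming messages and data-independent coins. Given the past, $h_i^t$ has sensitivity at most $2G/J$ in step 1, and at most $BG\,s(v_i^t)/J$ under either rule in step 2.

We use three facts about zero-concentrated DP (zCDP) [18]:

- Gaussian noise of scale $\sigma$ on a query of sensitivity $\varsigma$ gives $\varsigma^2/(2\sigma^2)$-zCDP.
- These parameters add under adaptive composition.
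- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

The total here is at most $K\frac\rho{2K}+T\frac\rho{2T}=\rho$, and $\rho+2\sqrt{\rho\log(1/\delta)}\le\epsilon/8+\epsilon/\sqrt2<\epsilon$. ∎

Let $c_0\in(0,1/2]$ be a small constant depending only on $p$, and set

$$K=\Big\lceil\frac{\gamma_*^2}{G^2\alpha^2}\Big\rceil,\quad\gamma=G\alpha\sqrt K,\quad r=\frac\Delta{K\gamma},\quad M=\Big\lceil\frac{L_1r}\gamma\Big\rceil,\quad\eta=\frac{c_0r}{\gamma M},$$

$$R=\Big\lceil\frac2{1-\lambda}\log\Big(\frac{12BC_AnT^3}\beta\Big(1+\frac{G+Lr}\gamma\Big)^2\Big)\Big\rceil.\tag{4}$$

**Theorem 1 (Utility Guarantee).** *Suppose Assumptions 1–5 hold. For all $n,J\ge1$ and $\omega<1$, DP-CRGP with the parameters (4) is $(\epsilon,\delta)$-DP for each node, and every node $i$ satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_i^t)\|^2\lesssim\gamma_*^2+G^2\alpha^2.$$

*The same holds for $\bar x^t$. The algorithm uses $TRS$ compressed rounds, where $T\le1+2L_1\Delta/\gamma_*^2$. In particular, under the assumptions of [1] on the losses, the utility is at most an absolute constant times*

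$$\min\big\{G\sqrt{L\Delta}\,\alpha,\ (JLG\Delta)^{2/3}\alpha^{4/3}\big\}+G^2\alpha^2.$$

*Proof.* We have $\gamma_*^2\le\gamma^2\le\gamma_*^2+G^2\alpha^2$, so $r=\Delta G^2\alpha^2/\gamma^3\le\mathcal R(\gamma)$. Hence, whenever the interpolation rule is used,

$$L_qr^q\le\gamma\quad\text{for some }q\le p.\tag{5}$$

The bound on $T$ follows from $T\le K+L_1\Delta/\gamma^2$ and $\gamma_*^4\le L_1\Delta G^2\alpha^2$.

*Reference sequence.* Let $t_0$ be the first index of the block containing $t$. Define

$$z^t=\sum_{k=t_0}^t\bar g^k,\qquad x^0=0,\qquad x^{t+1}=x^t-\eta z^t,\qquad v^t=x^t-x^{t-1}.$$

Since $d/(nJ^2\rho)=8\alpha^2$, we have $\mathbb E\|g_j^t\|^2\le B^2(G^2+8nM\gamma^2)$. Lemma 1 and the choice of $R$ give

$$\|\hat g_i^t-\bar g^t\|_{L^2}\le\frac{\gamma^2}{T^2(\gamma+G+Lr)}.$$

An iterate accumulates at most $TM$ such errors, each multiplied by $\eta$, and $\eta M\le r/\gamma$. Therefore

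$$\|x_i^t-x^t\|_{L^2},\ \|v_i^t-v^t\|_{L^2}\le\frac{\gamma r}{M(\gamma+G+Lr)}.\tag{6}$$

*Bias.* Put $\zeta^{t_0}=\bar h^{t_0}-\nabla f(x^{t_0})$, and $\zeta^t=\bar h^t-\nabla f(x^t)+\nabla f(x^{t-1})$ for $t>t_0$. By (6), $\|\zeta^{t_0}\|_{L^2}\le\gamma/M$. We claim that, for $t>t_0$,

$$\|\zeta^t\|_{L^2}\lesssim\frac{\gamma+c_0\|z^{t-1}\|_{L^2}}M.\tag{7}$$

Under the clipping rule the projection is inactive, because $L\|v\|=Lrs\le Gs/J$ when $s<1$. So (7) follows from (6).

Under the interpolation rule, take $0<\|v\|\le\|v'\|$ and write $s=s(v)$, $s'=s(v')$. Since $\|v\|/\|v'\|\le s/s'\le1$, we have $s\|v/s-v'/s'\|\le2\|v-v'\|$. Changing first the weights and then the query points gives

$$\|\mathcal D_i(x,v)-\mathcal D_i(x',v')\|\lesssim(L+G/r)(\|x-x'\|+\|v-v'\|),$$

and this also holds at $v=0$. By (6), replacing each node's arguments by $(x^{t-1},v^t)$ changes $\bar h^t$ by $\mathcal O(\gamma/M)$ in $L^2$.

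After this replacement, the average is the interpolation rule applied to $\nabla f$. It is exact if $s\in\{0,1\}$. If $0<s<1$, the function $u\mapsto\nabla f(x^{t-1}+uv^t/s)$ is a polynomial of degree at most $q-1$ plus a remainder of norm at most $L_q(ur)^q$. By (2) and (5), the error is

$$\mathcal O(sL_qr^q)=\mathcal O(\gamma\|v^t\|/r)=\mathcal O(c_0\|z^{t-1}\|/M).$$

This proves (7).

*Noise.* The vectors $\bar N^t$ are martingale differences, and $\mathbb E\|\bar N^{t_0}\|^2=32\gamma^2$. For $t>t_0$, (6) gives

$$\mathbb E\|\bar N^t\|^2=\frac{8B^2M\gamma^2}n\sum_i\mathbb E\,s(v_i^t)^2\lesssim\frac{\gamma^2+c_0^2\mathbb E\|z^{t-1}\|^2}M.$$

The estimation error is $e^t\triangleq z^t-\nabla f(x^t)=\sum_{k=t_0}^t(\zeta^k+\bar N^k)$. Apply Cauchy–Schwarz to the bias terms and orthogonality to the noise terms. Summing over $t$ gives, for some $C=C(p)$,

$$\sum_t\mathbb E\|e^t\|^2\le CT\gamma^2+Cc_0^2\sum_t\mathbb E\|z^t\|^2.\tag{8}$$

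*Descent.* Since $\eta\le1/(2L_1)$,

$$f(x^{t+1})\le f(x^t)-\frac\eta2\|\nabla f(x^t)\|^2-\frac\eta4\|z^t\|^2+\frac\eta2\|e^t\|^2.$$

Choose $c_0$ with $Cc_0^2\le1/2$. Summing, and using (8) and $\eta T=c_0\Delta/\gamma^2$, we obtain

$$\frac1T\sum_t\mathbb E\|\nabla f(x^t)\|^2\le\frac{2\Delta}{\eta T}+C\gamma^2\lesssim\gamma^2.$$

By (6), passing from $x^t$ to $x_i^t$ or $\bar x^t$ changes the gradient by at most $\gamma$ in $L^2$. ∎

**Remark 1.** When $\gamma_*^2\asymp\alpha$ and the regularity constants are fixed, DP-CRGP uses $\tilde{\mathcal O}(1/(\alpha(1-\omega)(1-\lambda)))$ rounds, whereas DP-CSGP uses $\Theta(1/(n\alpha^2))$. In exchange, one of our iterations evaluates up to $p+1$ full local gradients, whereas DP-CSGP evaluates one sample gradient.

### B. Optimality among all protocols

A *protocol* is any finite sequence of messages with values in standard Borel spaces. Each message is produced by one node from its dataset, its private coins and all earlier messages. The speaker may depend on the earlier messages, and the output $\hat x$ is a function of the transcript $\Pi$.

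The protocol is *private* if $\Pi$ is $(\epsilon,\delta)$-DP under replacement of one sample loss by another that satisfies Assumption 3. Algorithm 1, followed by the release of a uniformly random iterate, is an example.

**Theorem 2 (Lower Bound).** *For every $p$ there is a constant $C_p$ with the following property. Let $K$ be as in (4), and suppose that*

$$n\ge2,\qquad\epsilon\le1,\qquad\delta\le(nJd)^{-14},\qquad G\alpha\le\gamma_*\le G\sqrt\alpha,\qquad d\ge C_pK\log(1/\delta).$$

*Put $\vartheta=1$ if $C_pn\log(1/\delta)\le Kd$, and $\vartheta=1/\log(1/\delta)$ otherwise. For every private protocol there are datasets satisfying Assumptions 3–5 on which*

$$\Pr\big[\|\nabla f(\hat x)\|^2\ge\vartheta\gamma_*^2/C_p\big]\ge3/4.$$

The condition $\gamma_*\le G\sqrt\alpha$ holds whenever $L_1\Delta\le G^2$, and $\vartheta=1$ whenever $n\le K^2$.

The instance contains $K$ independent puzzles shared between two groups of nodes. In each puzzle, the first group has noisy copies of one vector. The second has noisy copies of exponentially many labeled vectors, one of which is the first group's. Finding the matching label requires the transcript to carry $\Omega(d)$ information about that vector. The labels are short, so a stationary point can be forced to contain all $K$ of them.

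*Proof.* The graph and Algorithm 1 play no role, and we reuse their letters. We fix a small absolute constant $\kappa$, then small constants $c_1,c_2\le1/2$, and finally a large $C_p$. Put

$$\Upsilon=nJd,\quad D'=\lfloor d/(2K)\rfloor,\quad D=d-KD'\ge d/2,\quad N=\Upsilon^3,\quad N'=\lceil e^{D/40}\rceil.$$

Split the nodes into groups $\mathcal V_1,\mathcal V_2$ of sizes $n_1,n_2\ge n/3$.

**Step 1: the random instance.** Independently for each $k\in[K]$, draw the following *parameters*.

- A uniform label $a_k\in[N]$ and a uniform index $l_k\in[N']$.
- Independent vectors $\theta_{k,a,l}\sim\mathcal N(0,\kappa^{-2}I_D)$ for $a\in[N]$ and $l\in[N']$. Set $\mu_k=\theta_{k,a_k,l_k}$.
- Pairs $\xi_{k,a}=(\xi^1_{k,a},\xi^2_{k,a})$. The pair $\xi_{k,a_k}$ equals $(3,3)$. The others are independent and uniform on the polygonal path $\mathcal P$ from $(3,-3)$ through $(-3,-3)$ to $(-3,3)$.

Given the parameters, each node of $\mathcal V_g$ draws independent *atoms* of two kinds.

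- It draws $J$ *well atoms* from $\mathcal N(\xi^g,I_{KN})$, one for each sample.
- It draws $m$ *key atoms*. Each is empty with probability $1-\varpi$. Otherwise it has law $\mathcal N(\mu,I)$ if $g=1$ and $\mathcal N(\theta,I)$ if $g=2$.

Each key atom is attached to $J_0$ samples, with disjoint sets of samples for different atoms. The remaining samples have an empty key.

If $\vartheta=1$, take

$$\varpi=1,\qquad J_0=\Big\lfloor\frac{\log(1/\delta)}{2\epsilon}\Big\rfloor,\qquad m=\Big\lfloor c_2\sqrt{\frac{Kd}{n\log(1/\delta)}}\Big\rfloor\ge1.$$

Otherwise take $J_0=1$, $m=\lceil\nu\rceil$ and $\varpi=\nu/m$, where $\nu=c_2\sqrt{Kd/n}/\epsilon$. Since $K\le2/\alpha$, in both cases $\nu=mJ_0\varpi$ satisfies

$$\tfrac18c_2\sqrt{\vartheta K}\,J\alpha\le\nu\le c_2\sqrt K\,J\alpha\le J/\sqrt K.\tag{9}$$

In particular $mJ_0\le J$. Put $\gamma_0=c_1G\nu/J$, so that $\vartheta\gamma_*^2\lesssim\gamma_0^2\le c_1^2\gamma_*^2$. Appendix B proves the following lemma.

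**Lemma 2 (Hard Objective).** *There are a fixed map from samples to losses satisfying Assumption 3 and fixed decoders $\hat a_k:\mathbb R^d\to[N]$ such that the following holds with probability at least $0.9$. Assumptions 4 and 5 are satisfied, and every $x$ with $\|\nabla f(x)\|\le\kappa^3\gamma_0$ has $\hat a_k(x)=a_k$ for all $k$.*

It thus suffices to find one $k$ with

$$\Pr[\hat a_k(\hat x)=a_k]\le0.15.\tag{10}$$

Indeed, the data are then admissible and $\|\nabla f(\hat x)\|>\kappa^3\gamma_0$ with joint probability at least $3/4$. Averaging gives the required datasets.

**Step 2: privacy limits Fisher information.** In this step the means $\mu,\theta,\xi$ are fixed and arbitrary. The nodes' atoms and coins are independent across nodes. By induction on the messages, they remain so given $\Pi$.

Changing the means from zero multiplies the joint law by one Gaussian likelihood ratio per node. Taking conditional expectations given $\Pi$ shows that the transcript has a density

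$$\ell_1(\Pi\mid\mu,\xi^1)\,\ell_2(\Pi\mid\theta,\xi^2)\tag{11}$$

with respect to its law at zero means. Each factor is a finite sum of Laplace transforms multiplied by Gaussian functions. For almost every $\Pi$, it is therefore positive and smooth in the means.

Let $z$ be one atom and $z'$ an independent copy. By group privacy, $\Pi$ is $(\epsilon',\Upsilon^{-6})$-DP in $z$, with $\epsilon'=\epsilon$ for a well atom and $\epsilon'=J_0\epsilon$ for a key atom. Here we used $e^{\epsilon'}\le\delta^{-1/2}$ and $J\sqrt\delta\le\Upsilon^{-6}$.

Let $X\ge0$ be a function of $(z,\Pi)$, and let $X'$ be the same function of $(z',\Pi)$. Integrate the DP inequality for $\{X>u\}$ up to a level $u_0$, bound the remaining tail by $\mathbb EX^2/u_0$, and optimize $u_0$. This gives

$$\mathbb EX\le\int_0^\infty\min\{1,e^{\epsilon'}\Pr[X'>u]\}\,du+2\Upsilon^{-3}\|X\|_{L^2}.\tag{12}$$

The integral is at most $e^{\epsilon'}\mathbb EX'$, and the roles of $X$ and $X'$ may be exchanged.

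Choose $D_0$ coordinates of the mean of $z$. Let $s$ be those coordinates of $z$ minus their means, with $s=0$ for an empty atom. Put $\Psi=\mathbb E[s\mid\Pi]$, and note that $\mathbb E\|\Psi\|^4\le\mathbb E\|s\|^4\le3D_0^2$.

First take $X=\langle s,\Psi/\|\Psi\|\rangle^2$, with $X=0$ if $\Psi=0$. Jensen's inequality gives $\mathbb EX\ge\mathbb E\|\Psi\|^2$, and $\Pr[X'>u]\le2e^{-u/2}$. So (12) yields

$$\mathbb E\|\Psi\|^2\lesssim1+\epsilon'+D_0\Upsilon^{-3}.\tag{13}$$

Next suppose that $z$ is a key atom and $\epsilon'\le1$, and take $Y=\langle s,\Psi\rangle$. Then $\mathbb EY=\mathbb E\|\Psi\|^2$, $\mathbb EY'=0$ and $\mathbb E|Y'|\le\varpi\,\mathbb E\|\Psi\|$. Apply (12) to $Y_+$, and with the roles exchanged to $Y_-$. This gives $\mathbb E\|\Psi\|^2\lesssim\epsilon'\varpi\|\Psi\|_{L^2}+D_0\Upsilon^{-3}$, and hence

$$\mathbb E\|\Psi\|^2\lesssim(\varpi\epsilon')^2+D_0\Upsilon^{-3}.\tag{14}$$

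By *Fisher information* we mean the expected squared norm of the gradient of the logarithm of (11) in the chosen coordinates. That gradient is the sum of the vectors $\Psi$ over the relevant atoms. Vectors from different nodes are orthogonal in $L^2$, because their scores $s$ are centered, independent, and independent given $\Pi$. With $m'$ relevant atoms per node, the Fisher information is therefore at most

$$n\,m'^2\max_{\text{atoms}}\mathbb E\|\Psi\|^2.\tag{15}$$

**Step 3: some vector $\mu_k$ stays hidden.** Condition on all parameters except $\mu_1,\dots,\mu_K$. These vectors form $KD$ coordinates of the mean of every non-empty key atom in both groups.

Apply (15), with (13) if $\vartheta=1$ and with (14) otherwise. The Fisher information about $\mu$ is $\mathcal O((c_2^2+\Upsilon^{-1})KD)$. So for some $k$, which we now fix, the average Fisher information about $\mu_k$ is $\mathcal O((c_2^2+\Upsilon^{-1})D)$.

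The Gaussian logarithmic Sobolev inequality [23] states that $\mathrm{Ent}(g)\le\frac1{2\kappa^2}\mathbb E[\|\nabla g\|^2/g]$ for positive smooth $g$ under $\mathcal N(0,\kappa^{-2}I)$. Apply it to the density (11) as a function of $\mu_k$, and integrate over the transcript. For small $c_2$ and large $C_p$,

$$I(\mu_k;\Pi\mid\text{other parameters})\le D/4000.$$

Let $\bar\ell_1$ be the average of $\ell_1$ over the prior of $\mu_k$, with its other arguments fixed. Let $\mathcal H$ be the event $\ell_1>N'^{1/4}\bar\ell_1$. If $\mu_k$ were redrawn independently of $\Pi$, Markov's inequality would give $\mathcal H$ probability at most $e^{-D/160}$. The data-processing bound $P(\mathcal H)\le(\mathrm{KL}(P\|P')+\log2)/\log(1/P'(\mathcal H))$ now gives

$$\Pr[\mathcal H]\le0.05.\tag{16}$$

**Step 4: removing the match.** Condition on $a_k$ and on all parameters other than $l_*=l_k$ and the vectors $\theta_l=\theta_{k,a_k,l}$, $l\in[N']$. In this step $\theta=(\theta_l)_l$.

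For $t\in[0,\pi/2]$, define an experiment $\mathbb P_t$. Draw $\mu_k$ and $\mu'$ independently from $\mathcal N(0,\kappa^{-2}I_D)$. The first group uses $\mu_k$, and the second uses

$$\theta_{l_*}=\mu_k\cos t+\mu'\sin t.$$

Everything else is unchanged. Thus $\mathbb P_0$ is the original experiment, and there is no match under $\mathbb P_{\pi/2}$.

Let $\mathcal E=\{\hat a_k(\hat x)=a_k\}\setminus\mathcal H$, an event determined by $(\Pi,\mu_k)$. Put $\dot\theta=-\mu_k\sin t+\mu'\cos t$. Differentiating the Gaussian densities gives

$$\frac d{dt}\mathbb P_t(\mathcal E)=\sum_{\text{key atoms of }\mathcal V_2}\mathbb E_t\big[\mathbf 1_{\mathcal E}\langle s_{l_*},\dot\theta\rangle\big],\tag{17}$$

where $s=(s_l)_l$ is the atom's score for $\theta$.

Under $\mathbb P_t$, the variables $\theta$, $l_*$ and $\dot\theta$ are independent, and $\mu_k=\theta_{l_*}\cos t-\dot\theta\sin t$. By the factorization in Step 2, given $(\theta,\Pi)$ the pair $(l_*,\dot\theta)$ is independent of the atoms of $\mathcal V_2$. Its conditional density relative to its prior is $\ell_1/Z$, where $Z=Z(\theta,\Pi)$ is the normalizer. Define

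$$\Psi_l=\mathbb E_t[\mathbf 1_{\mathcal E}\mathbf 1_{\{l_*=l\}}\dot\theta\mid\theta,\Pi].$$

Since $\mathcal E$ excludes $\mathcal H$,

$$\|\Psi_l\|\le N'^{-3/4}\,\frac{\bar\ell_1}Z\,\frac{\sqrt D}\kappa.$$

Given $\theta$, the transcript has density $Z\ell_2$. As $\bar\ell_1\ell_2$ is also a probability density, $\mathbb E_t[\bar\ell_1/Z]=1$. Hence $\Psi=(\Psi_l)_l$ satisfies $\mathbb E_t\|\Psi\|\le N'^{-1/4}\sqrt D/\kappa$.

Conditional independence gives

$$\langle s,\Psi\rangle=\mathbb E_t[\mathbf 1_{\mathcal E}\langle s_{l_*},\dot\theta\rangle\mid\theta,\Pi,s].$$

So each summand of (17) is at most $\mathbb E_tX$ in absolute value, where $X=|\langle s,\Psi\rangle|$. Jensen's inequality gives $\|X\|_{L^2}\le\|\langle s_{l_*},\dot\theta\rangle\|_{L^2}\le\sqrt D/\kappa$. Also $\mathbb E_tX'\le\mathbb E_t\|\Psi\|$. Applying (12) given the parameters, and then averaging, yields

$$\Big|\frac d{dt}\mathbb P_t(\mathcal E)\Big|\le\frac{nJ\sqrt D}\kappa\big(\delta^{-1/2}N'^{-1/4}+2\Upsilon^{-3}\big)\le\frac3{\kappa\Upsilon^2},$$

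because $N'^{-1/4}\le e^{-d/320}\le\delta$. Integrating over $t$ and using (16),

$$\Pr[\hat a_k(\hat x)=a_k]\le\mathbb P_{\pi/2}[\hat a_k(\hat x)=a_k]+0.1,\tag{18}$$

where the conditioning has been averaged out.

**Step 5: without the match, the label cannot be found.** Under $\mathbb P_{\pi/2}$, the label $a_k$ enters only through the pair $\xi_{k,a_k}=(3,3)$. Condition on all means other than $(\xi_{k,a})_a$.

Draw *all* $N$ pairs uniformly from $\mathcal P$, and let $P$ be the resulting law of $\Pi$. Let $P^a_{u,u'}$ be the law after pair $a$ is overwritten by $(u,u')$. The experiment uses $P^{a_k}_{3,3}$ with $a_k$ uniform. Under $P$, the decoder would succeed with probability $1/N$.

Let $\mathcal I_a$ be the Fisher information about pair $a$. By (13) and (15) for the well atoms, $\sum_a\mathcal I_a\lesssim nJ^2$.

Let $\mathsf h$ be the $L^2$ distance between square roots of densities, which dominates total variation. Let $\mathcal L_a$ be the $\mathsf h$-length of the curve traced by $P^a_{u,u'}$ along $\mathcal P$. The path $\mathcal P$ has length $12$, and the curve has speed at most $\frac12\sqrt{\mathcal I_a}$. Cauchy–Schwarz gives $\mathbb E\mathcal L_a^2\le36\,\mathbb E\mathcal I_a$.

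The product form (11) implies the cut-and-paste identity

$$\mathsf h(P^a_{3,3},P^a_{-3,-3})=\mathsf h(P^a_{3,-3},P^a_{-3,3}).$$

The right side is at most $\mathcal L_a$, and so is $\mathsf h(P^a_{-3,-3},P)$. Therefore

$$\mathbb P_{\pi/2}[\hat a_k(\hat x)=a_k]\le\frac1N+\frac2N\sum_a\mathbb E\mathcal L_a\le\frac1N+\mathcal O\Big(\sqrt{\frac{nJ^2}N}\Big)\le0.05.$$

Together with (18), this proves (10). ∎

**Remark 2.** Take $p=1$ and $G=L=L_1=\Delta=1$. Suppose $2\le n\le\min\{J^2,\alpha^{-2}\}$. Up to constants, this upper limit on $n$ is weaker than the condition on $J$ in [1]. Then $\gamma_*^2=\alpha$ and $\vartheta=1$. For $\epsilon,\delta$ as in Theorem 2 and $d\ge2C_1\log(1/\delta)/\alpha$, the minimax utility is therefore $\Theta(\alpha)$. In particular, no protocol can achieve the exponent $4/3$ of [14] from smoothness of the local averages alone.

## V. Conclusion

DP-CRGP improves the utility guarantee of DP-CSGP and removes its restrictions on the sample size and the compressor. Under the conditions of Theorem 2, the rate (3) is optimal among all private protocols up to a factor $\mathcal O(\log(1/\delta))$, and up to a constant when $n\le K^2$. The lower bound does not cover a single node, low dimension, or $\gamma_*$ outside $[G\alpha,G\sqrt\alpha]$. Our results are theoretical, and we have not evaluated the algorithm experimentally.

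## Appendix

### A. Proof of Lemma 1

All norms of random matrices here are $L^2$ norms. Let $U^l$ have rows $u_i^l$, and let $E^l=\hat U-U^l$ after the $S$ compressions of step $l$. Then $U^{l+1}=AU^l+(A-I)E^l$, so

$$Z^l\triangleq U^l-\phi\mathbf 1^\top U^0=(A^l-\phi\mathbf 1^\top)U^0+\sum_{k<l}(A^{l-k}-A^{l-k-1})E^k.$$

Assumption 2 gives $\|E^0\|\le\omega^S\|U^0\|$ and $\|E^l\|\le\omega^S(\|Z^l-Z^{l-1}\|+\|E^{l-1}\|)$.

Put $\bar\lambda=(1+\lambda)/2$, $z=\max_{l\le R}\bar\lambda^{-l}\|Z^l\|$ and $e=\max_{l<R}\bar\lambda^{-l}\|E^l\|$. Since $\|A^{j+1}-A^j\|_2\le2C_A\lambda^j$ and $\bar\lambda\ge1/2$,

$$z\le C_A\|U^0\|+\frac{4C_A}{1-\lambda}e,\qquad e\le\omega^S(\|U^0\|+3z+2e).$$

The choice of $S$ ensures $\omega^S\le(1-\lambda)/(48C_A)$. Hence $z\le C_A\|U^0\|+(\|U^0\|+3z)/6$, and so $z\le3C_A\|U^0\|$. Finally,

$$U^R-y^R\bar g^\top=Z^R-(A^R-\phi\mathbf 1^\top)\mathbf 1\bar g^\top$$

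has norm at most $4C_A\bar\lambda^R\|U^0\|$. Dividing row $i$ by $y_i^R\ge\beta$ proves the lemma. ∎

### B. Proof of Lemma 2

**Construction.** Write $x=(y_1,\dots,y_K,w)$ with $y_k\in\mathbb R^{D'}$ and $w\in\mathbb R^D$. Each $y_k$ stores one label, and $w$ is a workspace shared by all puzzles.

Put $\tau=\kappa^3$. Fix unit vectors $v_1,\dots,v_N\in\mathbb R^{D'}$ with $|\langle v_a,v_{a'}\rangle|\le\tau^4$ for $a\ne a'$. Normalized random sign vectors have this property with positive probability, because $D'\ge C_p\log N$.

Fix the following $C^\infty$ functions, with profiles independent of the dimension.

- $\chi_{a,b}$ is radial and non-increasing. It equals $1$ for norm at most $a$ and $0$ for norm at least $b$.
- $\Lambda$ is radial with $\Lambda(0)=0$. Its radial derivative is non-decreasing, equals the norm up to norm $4$, and is constant beyond norm $5$.
- $\psi$ vanishes on $(-\infty,\tau]$, and $\frac23(t-2\tau)_+\le\psi'(t)\le\frac23t_+$.
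- $\Phi$ is non-increasing. It equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.

Put $e_k=\chi_{1,2}(y_k)$, $S_k=\sum_{j\le k}e_j$ and $\varphi_k=\Phi(S_{k-1})-\Phi(S_k)$. The gates $\varphi_k$ are non-negative and sum to at most $1$.

For a well atom $z$, define

$$W(x;z)=\sum_k\Big[\tfrac12\Lambda(y_k)-\chi_{3,4}(y_k)\sum_a\mathbf 1_{\{z_{k,a}>0\}}\psi(\langle v_a,y_k\rangle)\Big].$$

For a key atom $z$, put $u=\kappa z/\sqrt D$. According to its group, define

$$H_1(x;z)=\kappa\Big[\Lambda(w)+\sum_k\varphi_k\big(\Lambda(w-u_k)-\Lambda(w)\big)\Big],$$

$$H_2(x;z)=-\kappa^2\sum_k\varphi_k\sum_{a,l}\chi_{1/4,1/2}(w-u_{k,a,l})\langle v_a,y_k\rangle.$$

Call a key of group 1 *regular* if all $\|u_k\|\le2$. Call a key of group 2 *regular* if, for each $k$, the points $u_{k,a,l}$ have pairwise distances greater than $1$. For empty or irregular keys, set $H_g=0$.

With $r_*=\mathcal R(\gamma_*)$, a sample of group $g$ has loss

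$$\gamma_0r_*\frac n{n_g}\Big[W(x/r_*)+\frac J\nu H_g(x/r_*)\Big].\tag{19}$$

The decoder $\hat a_k(x)$ maximizes $|\langle v_a,y_k\rangle|$ over $a$.

**Derivative bounds.** For $\|y\|\le4$, let $\mathcal A=\{a:\langle v_a,y\rangle\ge\tau\}$. The Gram matrix of these vectors has norm at most $1+|\mathcal A|\tau^4$. Thus $|\mathcal A|\tau^2\le16(1+|\mathcal A|\tau^4)$, and

$$|\mathcal A|\le17/\tau^2,\qquad\|\mathrm{Gram}\|_2\le1+17\tau^2.\tag{20}$$

Each block of $W$ is consequently bounded below and has bounded derivatives. So $W(0)=0$, $W\ge-\mathcal O(K)$ and $\|\nabla W\|\lesssim\sqrt K$, and the derivatives of orders $2,\dots,p+1$ are $\mathcal O(1)$.

For the gates, differentiate along a unit direction whose $y_k$-component has norm $d_k$. A non-negative function with bounded Hessian has gradient bounded by a constant times its square root. Hence $|e_k'|\lesssim\sqrt{e_k}\,d_k$, and the derivatives of $e_k$ of orders $0,\dots,p+1$ are $\mathcal O(e_k+d_k^2)$.

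If $S_{k-1}>1$, then $\varphi_k$ vanishes near the point. The other indices form a prefix on which $\sum(e_k+d_k^2)\le3$. For these indices, the formula

$$\varphi_k=-e_k\int_0^1\Phi'(S_{k-1}+te_k)\,dt$$

shows that the same derivatives of $\varphi_k$ are $\mathcal O(e_k+d_k^2)$.

For regular keys, the factor multiplying $\varphi_k$ in $H_g/\kappa^g$ is bounded, together with its derivatives, on $\{\|y_k\|\le2\}$. This set contains the support of $\varphi_k$. By Leibniz's rule and polarization, the derivatives of $H_g/\kappa^g$ of orders $1,\dots,p+1$ are $\mathcal O(1)$. The gradient bound is an absolute constant independent of $\kappa$. Moreover $H_1\ge0$, $H_1(0)\lesssim1$ and $|H_2|\lesssim1$.

By (9), the loss (19) has gradient norm $\mathcal O(\gamma_0(\sqrt K+J/\nu))=\mathcal O(c_1G)$. Since $1/\varpi\le1+1/\nu$, each $f_i$ has smoothness constant

$$\mathcal O\Big(\frac{\gamma_0(1+1/\varpi)}{r_*}\Big)=\mathcal O\Big(c_1\frac{\gamma_*+G/J}{r_*}\Big)=\mathcal O(c_1L).$$

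For small $c_1$, Assumption 3 and the local smoothness bound thus hold for all data.

**The good event.** We have $f(x)=\gamma_0r_*F(x/r_*)$, where

$$F=\sum_kV_k(y_k)+\sum_{g=1}^2\frac1{n_gm\varpi}\sum_{\text{keys of }\mathcal V_g}H_g,\qquad V_k(y)=\Lambda(y)-\chi_{3,4}(y)\sum_aA_{k,a}\psi(\langle v_a,y\rangle).$$

Here $A_{k,a}$ is the sum over the two groups of the fraction of well atoms with $z_{k,a}>0$. For large $C_p$, the following statements hold together with probability at least $0.9$.

1. All non-empty keys are regular. Their vectors $u_k$ (group 1) and $u_{k,a_k,l_k}$ (group 2) lie within $2\kappa$ of $u_k^\circ=\kappa\mu_k/\sqrt D$. This involves at most $3nJK(NN')^2\le12\Upsilon^7e^{D/20}$ chi-square events, each failing with probability at most $e^{-D/11}$.
2. $A_{k,a_k}\ge7/4$, and $A_{k,a}\le5/4$ for $a\ne a_k$. By Hoeffding's inequality, all fractions are within $0.1$ of their means except with probability $4KNe^{-nJ/150}$. This is small because $\alpha\le1$ implies $(nJ)^2\ge d\ge C_p$.
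3. Group $g$ has between $\frac12n_gm\varpi$ and $2n_gm\varpi$ non-empty keys. This is automatic when $\varpi=1$. Otherwise it follows from Chebyshev's inequality, since $nm\varpi\ge c_2\sqrt d$.

On this event, $\nabla^qf$ has Lipschitz constant $\mathcal O(\gamma_0/r_*^q)=\mathcal O(c_1L_q)$ for $q\le p$. Since $K\gamma_*r_*\le2\Delta$, the initial gap is $\mathcal O(K\gamma_0r_*)=\mathcal O(c_1\Delta)$. So Assumptions 4 and 5 hold for small $c_1$.

**Stationary points of one block.** Fix $k$, put $v=v_{a_k}$, and write $y=tv+y_\perp$ with $y_\perp\perp v$. For $\|y\|\le4$,

$$\nabla V_k(y)=c(y)\,y-\chi_{3,4}(y)A_{k,a_k}\psi'(t)\,v-U,\qquad U=\chi_{3,4}(y)\sum_{a\ne a_k}A_{k,a}\psi'(\langle v_a,y\rangle)v_a.$$

Here $c(y)\ge1$, with equality for $\|y\|\le3$.

Each non-zero coefficient in $U$ is at most $\frac56(|\langle v_a,y_\perp\rangle|+4\tau^4)$. For small $\tau$, (20) gives $\|U\|\le\frac67\|y_\perp\|+\tau$ and $|\langle U,v\rangle|\le\tau$. Also $A_{k,a_k}\psi'(t)\ge\frac76(t-2\tau)_+$. Hence

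$$\|\nabla V_k(y)\|\ge\tfrac17\|y_\perp\|-\tau\quad\text{for }\|y\|\le4,\tag{21}$$

$$\langle\nabla V_k(y),v\rangle\le-\tfrac16|t|+4\tau\quad\text{for }\|y\|\le3.\tag{22}$$

These give $\|\nabla V_k\|\ge1/12$ for $1\le\|y\|\le3$. For $\|y\|\ge4$ we have $\|\nabla V_k\|\ge4$.

So $\|\nabla V_k(y)\|<1/12$ leaves two cases. Either $\|y\|<1$, or $3<\|y\|<4$ and $\|y_\perp\|\le1$. In the second case $|t|\ge\sqrt8$, while $|\langle v_a,y\rangle|\le1+4\tau^4$ for $a\ne a_k$. The decoder then returns $a_k$.

**Stationary points of $F$.** Suppose that $\|\nabla F(x)\|\le\kappa^3$. The key terms have gradient $\mathcal O(\kappa)$, so $\|\nabla V_k(y_k)\|<1/12$ for every $k$. It remains to exclude the case $\|y_k\|<1$.

Let $k$ be the first index for which it occurs. Near $x$, the gate $\varphi_k$ equals $1$ and all other gates vanish. By statements 1 and 3,

$$\nabla_wF=\kappa\,c'\,\nabla\Lambda(w-u_k^\circ)+\mathcal O(\kappa^2)\quad\text{for some }c'\in[\tfrac12,2].$$

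Therefore $\|w-u_k^\circ\|=\mathcal O(\kappa)$, with an absolute constant.

For small $\kappa$, every non-empty key of group 2 then has its cutoff with index $(k,a_k,l_k)$ equal to $1$ at $w$. Its other cutoffs for puzzle $k$ vanish there. By (22) and statement 3,

$$\langle\nabla_{y_k}F,v_{a_k}\rangle\le4\kappa^3-\kappa^2/2<-\kappa^3,$$

which is a contradiction. All $K$ labels are thus decoded correctly. Since $\nabla f(x)=\gamma_0\nabla F(x/r_*)$ and the decoders are scale invariant, the lemma follows. ∎
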